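# Lower and Upper Bounds for Decomposing Rank-Maximal Matroid Intersection

Claude

*Autonomous unpublished manuscript*

**Abstract** Huang, Kakimura, and Kamiyama solve the rank-maximal matroid intersection problem with $R$ priority classes through $R$ unweighted instances. We study how far a black-box reduction can lower this number.

A reduction works in rounds of at most $q$ oracle calls. A call solves, with a dual certificate, a matroid intersection instance with integer weights at most $U$. The instance is assembled by direct sums from explicit matroids and at most $K$ matroids derived from the input. We prove the following.

1. Every reduction, even a randomized one, needs $\Omega(R/\log(2KU))$ rounds on instances with $2^{O(R)}(K\log(2KU)+\log q)$ elements.
2. For $K\ge 12$, $O(1+R/\log(KU))$ calls suffice. Thus the first bound is tight.
3. Fix $\epsilon\in(0,1)$. On instances with $n$ elements, for large $n$, at least $n^{\epsilon/25}$ rounds are needed if $K$ and $\log q$ are at most $n^{1-\epsilon}$ and $\log U\le n^{\epsilon/50}$. This holds even for finding the greedy common independent set.

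**Keywords** Matroid Intersection, Rank-Maximal Solutions, Black-Box Reductions, Lower Bounds

## 1 Introduction

An instance of the *rank-maximal matroid intersection problem* consists of two matroids $\mathbf M_1,\mathbf M_2$ on a set $S$ and a partition of $S$ into classes $S_1,\dots,S_R$. We seek a common independent set $I$ whose *signature* $(|I\cap S_1|,\dots,|I\cap S_R|)$ is lexicographically largest. The bipartite matching case is due to Irving et al. [10] and models allocation under preferences.

Huang, Kakimura, and Kamiyama [9] reduce weighted matroid intersection with largest weight $W$ to $W$ unweighted instances. For the rank-maximal problem, and for weights in a geometric series with ratio at least 2, they need only $R$ instances. We ask whether this chain of $R$ instances can be shortened by using larger instances, weighted instances, or many instances in parallel. Table 1 summarizes the answers. Throughout, $n=|S|$ and $\log$ has base 2.

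**Table 1** Reductions for rank-maximal matroid intersection. Here $\Lambda=O(K\log(2KU)+\log(qR))$.

| Result | Width $K$ | Weights $U$ | Rounds |
|---|---|---|---|
| Huang–Kakimura–Kamiyama [9] | 2 | $O(1)$ | $O(R)$ |
| Bérczi et al. [2] | 2 | $3^{R-1}$ | 1 |
| [2] with unfolding [5] (optimal value) | $2\cdot3^{R-1}$ | 1 | 1 |
| **This paper** | $\ge12$ | any | $O(1+R/\log(KU))$ |
| **This paper**, $n=2^{O(R)}\Lambda$ | any | any | $\Omega(R/\log(2KU))$ |
| **This paper**, $n=O(R^7\Lambda)$ | any | any | $\Omega(\sqrt R/\log(KUR))$ |

### 1.1 Our Contribution

Our model, defined in Section 2.3, lets a call use matroids of maximum-weight bases, their minors and duals, and arbitrary explicit matroids. The *width* $K$ counts the summands that come from the input. The reduction has unlimited computing power, but it must work whichever optimal solutions the oracle returns.

**A tight trade-off.** For $K\ge12$, the worst-case number of rounds is $\Theta(1+R/\log(KU))$. The lower bound holds for every $K$, so the decomposition in [9] is optimal up to a constant factor. With constantly many unweighted calls, width $2^{\Theta(R)}$ is necessary and sufficient.

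**Small instances.** The tight lower bound uses a ground set exponential in $R$. With a ground set polynomial in $R$ and $\Lambda$, we prove the bound $\Omega(\sqrt R/\log(KUR))$.

We do not know whether $\sqrt R$ can be replaced by $R$ on small instances. Also, our hard instances always have more than $K$ elements, so calls of width $K\ge n$ are not covered.

### 1.2 Our Technique

The hard instances pass a random signal through a sequence of stages. Each stage hides a set that can be detected once the previous stage is known. Such hiding defeats rank queries, but an optimization oracle can follow a long chain of hidden sets in one call. We need to make every link of the chain costly.

For this we place *comparators* between the stages. A comparator maps bits $(s_1,s_2)$ to $(s_1\vee s_2,s_1\wedge s_2)$, and lexicographic optimization evaluates it exactly. The Lagrangian dual of any call, however, is convex and submodular after some sign changes. We prove an inequality for such functions (Lemma 7). It implies that a call's ability to follow the chain decays at rate $\Omega(\delta)$ per stage if the two bits differ with probability $2\delta$. Hence a call learns only $O(\delta^{-1}\log(KU/\delta))$ stages.

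Comparators also wear out the signal, so the stages must shrink. We let the densities of the bits follow a random walk, which makes the shrinkage only $O(\delta^2)$ per stage. The gap between $\delta$ and $\delta^2$ gives the bound for small instances.

### 1.3 Relation to Other Results

Revealing a hidden partition one layer per round is a standard method for parallel lower bounds. It appears in Karp, Upfal, and Wigderson [12] and, for submodular minimization, in [1, 3, 4]. The closest result is by Chakrabarty, Chen, and Khanna [3], who use nested matroids to show that matroid intersection needs $\tilde\Omega(n^{1/3})$ rounds of rank queries. We borrow their idea of hiding a capacity constraint behind concentration. Their instances are unweighted, so one call solves them in our model. The link between comparators and greedy matchings goes back to Mayr and Subramanian [14].

Our upper bound is the easier half and mostly combines known ideas. Michail [16] reduced rank-maximal matching to weighted matching. Bérczi, Király, Yamaguchi, and Yokoi [2] showed that weights with ratio above 2 encode lexicographic order in matroid intersection. The unfolding of weights into copies is due to Kao et al. [11] for matchings and to Dudeja and Grilnberger [5] for matroids.

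### 1.4 Application: large weights and the greedy solution

On our hard instances, the rank-maximal solution is also the greedy solution and a maximum-weight solution for geometric weights. Consequently, neither of these problems has a black-box reduction to polynomially weighted matroid intersection with $n^{o(1)}$ rounds of polynomially many calls of width $n^{1-\epsilon}$.

### 1.5 Outline

Section 2 collects standard facts and defines the model. Section 3 constructs the instances. Section 4 proves the lower bounds, with one lemma deferred to Section 5. Section 6 gives the upper bound.

## 2 Preliminaries

### 2.1 Matroids

See [17] for background. For $v\colon S\to\mathbb Z_{\ge0}$, let $\mathbf M^v$ be the matroid whose bases are the $v$-maximum bases of $\mathbf M$. By [9, Lemma 1],
$$\mathbf M^v=\bigoplus_{k\ge0}\bigl(\mathbf M|\{v\ge k\}\bigr)/\{v\ge k+1\}.\tag{1}$$
Also $(\mathbf M^v)^{v'}=\mathbf M^{Nv+v'}$ for every integer $N>v'(S)$. Take $v'$ to be 2 on contracted elements, 0 on deleted elements, and 1 elsewhere. Then (1) shows that every minor of $\mathbf M^v$ is a direct summand of some $\mathbf M^{v''}$, where $v''$ does not depend on $\mathbf M$.

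Integer upper bounds on a laminar family define a matroid, and the corresponding inequalities define its polytope. Similarly, fixing an integer value of $x(S)$ in $[0,1]^S$ and imposing integer upper and lower bounds on disjoint sets gives a base polytope, if the result is nonempty. Faces of base polytopes are base polytopes.

A function $G$ of real vectors is *submodular* if $G(y)+G(y')\ge G(y\wedge y')+G(y\vee y')$. For $\pi\ge0$, let $\hat r(\pi)$ be the maximum $\pi$-weight of an independent set. This is the Lovász extension of the rank function, and it is submodular [13]. A convex function of the difference of two variables is submodular. Minimizing some variables over a box preserves submodularity [18].

### 2.2 Matroid Intersection

The intersection of two matroid polytopes is integral (Edmonds [6]). By Frank's theorem [7], the maximum $c$-weight of a common independent set, for integral $c\ge0$, equals the minimum of $\hat r_1(c_1)+\hat r_2(c_2)$ over nonnegative integer splittings $c=c_1+c_2$. A splitting attaining the minimum is *optimal*. Given an optimal splitting, a common independent set has maximum weight if and only if it is $c_i$-maximum in the $i$th matroid for $i=1,2$.

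We also use McDiarmid's inequality [15]. If $\Phi$ is a function of independent variables, and changing the $k$th variable changes $\Phi$ by at most $d_k$, then $\Pr[\Phi>\mathbb E\Phi+u]\le\exp(-2u^2/\sum_kd_k^2)$ for $u>0$.

### 2.3 Reductions

A *derived matroid* is a minor of some $\mathbf M_i^v$, or the dual of such a minor.

**Definition 1** A *call* of width $K$ and weight bound $U$ specifies two matroids $\mathbf N_1,\mathbf N_2$ on a finite set $E$ and weights $c\colon E\to\{0,\dots,U\}$. Each $\mathbf N_i$ is a direct sum of an explicitly described matroid and of derived matroids with arbitrarily renamed elements. At most $K$ derived matroids occur in total. A *correct answer* is a maximum-weight common independent set together with an optimal splitting.

A *$(K,U,q)$-reduction* knows $S_1,\dots,S_R$ and accesses the matroids only through such calls. In each round it makes at most $q$ calls, chosen from the answers of earlier rounds. It may be randomized, and it must succeed with probability at least $2/3$ whichever correct answers it receives.

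A rank query is a call of width 1. An iteration of [9, Algorithm 3] finds a largest common independent set of two derived matroids that also spans two prescribed sets $Z_1,Z_2$. This is a call with weights $1+\mathbf 1_{Z_1}+\mathbf 1_{Z_2}$. One round of rank queries then yields the auxiliary graph. So that algorithm is a $(2,3,O(n^2))$-reduction with $O(R)$ rounds.

## 3 Hard Instances

Fix positive integers $K,U,q,T$ and an integer $J\ge J_0$, where $J_0$ is a sufficiently large absolute constant. For $0\le t\le T$ and $0\le j\le J$, put
$$\Lambda=\lceil K\log(2KU)+\log(2qT)\rceil,\qquad \delta=\frac1{3J},\qquad p_j=\frac13+j\delta,$$
$$m_t=J^{11}\Lambda\,(1+7/J^2)^{T-t},\qquad n_{t,j}=\lceil m_t\sin(\pi j/J)\rceil,\qquad\gamma_t=\lceil m_t/J^3\rceil.$$
Note that $4KqT\le2^\Lambda$ and $\gamma_t\ge J^8\Lambda$.

**Switches.** In *stage* $t$ and *lane* $j$ there are $n_{t,j}$ *switches*. A switch has four elements: $e_1,e_2$ in class $3t+1$, $e_\vee$ in class $3t+2$, and $e_\wedge$ in class $3t+3$. The ground set is the disjoint union of the switches. A set is independent in $\mathbf M_2$ if it has at most two elements from each switch.

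**Marks.** Each switch independently receives a *type* $(s_1,s_2)\in\{0,1\}^2$. In lane $j$, the types $00,01,10,11$ have probabilities
$$1-p_j-\delta,\quad\delta,\quad\delta,\quad p_j-\delta.$$
Define
$$\chi(e_1)=s_1,\quad\chi(e_2)=s_2,\quad\chi(e_\vee)=s_1\vee s_2,\quad\chi(e_\wedge)=s_1\wedge s_2.$$
These have means $p_j,p_j,p_{j+1},p_{j-1}$. An element is *marked* if $\chi(e)=1$. We write $\omega_t$ for the types in stage $t$, and $\omega_{<t}$ for those in earlier stages.

**Blocks.** For $1\le t\le T$ and $1\le j\le J-1$, there is a *block* $V=V^{\rm in}\cup V^{\rm out}$ of stage $t$ and lane $j$.

- The *inputs* $V^{\rm in}$ are the elements $e_\vee$ of stage $t-1$ and lane $j-1$, together with the elements $e_\wedge$ of stage $t-1$ and lane $j+1$.
- The *outputs* $V^{\rm out}$ are the elements $e_1,e_2$ of stage $t$ and lane $j$.

Every element of $V$ is marked with probability $p_j$. A set $I\subseteq V$ is independent in the laminar matroid $\mathbf B_V$ if
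$$|I|\le|V^{\rm in}|-\gamma_t\qquad\text{and}\qquad\chi(I)\le\chi(V^{\rm in}).\tag{2}$$

The matroid $\mathbf M_1$ is the direct sum of all $\mathbf B_V$, of loops, and of coloops. The loops are the marked elements $e_1,e_2$ of stage 0. All other elements outside the blocks are coloops. (We will disclose $\omega_0$, so the loops could also be deleted.)

### 3.1 Analysis

**Lemma 1** *Let $V$ be a block of stage $t$ and lane $j$.*

(i) *$|V^{\rm in}|-|V^{\rm out}|\ge6\gamma_t$ and $|V|\le5J^3\gamma_t$.*

(ii) *For fixed $z\in[-1,1]^V$ and $X\in\{V^{\rm in},V^{\rm out}\}$, the probability that $|\sum_{e\in X}(\chi(e)-p_j)z(e)|>\gamma_t/24$ is at most $e^{-J^2\Lambda}$.*

*Proof* We have $|V^{\rm in}|\ge2m_{t-1}\sin(\pi j/J)\cos(\pi/J)$ and $|V^{\rm out}|\le2m_t\sin(\pi j/J)+2$. Moreover, $(1+7/J^2)\cos(\pi/J)\ge1+2/J^2$ and $\sin(\pi j/J)\ge2/J$. So the difference is at least $8m_t/J^3-2\ge6\gamma_t$. Also $|V|\le2m_{t-1}+2m_t+4\le5m_t$.

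In (ii), at most $|V|$ switches affect the sum, each by at most 2. McDiarmid's inequality gives the bound $2\exp(-\gamma_t/(5760J^3))\le e^{-J^2\Lambda}$. □

Let $I^*$ consist of all unmarked elements $e_1,e_2$ and all marked elements $e_\vee,e_\wedge$.

**Lemma 2** *With probability at least $1-e^{-J\Lambda}$, the set $I^*$ is the unique rank-maximal solution, and it is the greedy solution for every total order refining the classes.*

*Proof* The set $I^*$ has exactly two elements in each switch, and $\chi(I^*\cap V)=\chi(V^{\rm in})$ in each block. The mean of $|I^*\cap V|$ is
$$p_j|V^{\rm in}|+(1-p_j)|V^{\rm out}|\le|V^{\rm in}|-2\gamma_t.$$
By Lemma 1(ii) and a union bound, $I^*$ is a common independent set with the stated probability.

Every $e\notin I^*$ is spanned, in one of the matroids, by elements of $I^*$ from earlier classes. Indeed, a marked $e_1$ or $e_2$ is a loop or is spanned by the marked inputs of its block. An unmarked $e_\vee$ or $e_\wedge$ comes after two elements of $I^*$ in its switch. Both claims follow by induction on the class. □

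## 4 Lower Bound

We describe an oracle that answers a call after looking at only a few further stages. Fix $t_0\ge2$ and a call whose description depends only on $\omega_{<t_0-1}$. The description is then independent of the blocks of stage at least $t_0$.

**Pieces.** A matroid derived from $\mathbf M_1$ splits as a direct sum along the blocks. A summand belonging to a block of stage at least $t_0$ is called a *piece*. Each stage has at most $KJ$ pieces. All other summands of $\mathbf N_1,\mathbf N_2$ are determined by $\omega_{<t_0}$.

Let $a$ be a piece, with block $V_a$ and block parameters $p_a,\gamma_a$. By Section 2.1, the call determines $X_a\subseteq V_a$ and a weight vector $v_a$ such that the bases of $a$ are the sets $B\cap X_a$, where $B$ is a base of $\mathbf B_{V_a}^{v_a}$. If $a$ is dualized, they are the sets $X_a\setminus B$.

For $x_a\in[0,1]^{V_a}$, write $z_a=x_a-\mathbf 1_{V_a^{\rm in}}$. The $v_a$-maximal face of $\{x_a\in[0,1]^{V_a}:z_a(V_a)=-\gamma_a\}$ has the form
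$$P_a=\{x_a\in Q_a: z_a(V_a)=-\gamma_a\},$$
where $Q_a$ is a face of the cube. Neither $P_a$ nor $Q_a$ depends on the marks in $V_a$. Define
$$\ell_a(x_a)=\sum_{e\in V_a}(\chi(e)-p_a)z_a(e),$$
and let $\ell_a^{\rm in}$ be the same sum over the inputs. On $P_a$, the second inequality of (2) reads
$$\ell_a(x_a)\le p_a\gamma_a.\tag{3}$$
If some point of $P_a$ satisfies (3), then the base polytope of $\mathbf B_{V_a}$ meets $P_a$. In that case, the points of $P_a$ satisfying (3) form the base polytope of $\mathbf B_{V_a}^{v_a}$.

**Two programs.** For $t\ge t_0$, the program $\mathrm{LP}(t)$ maximizes
$$\sum_{e\in E}c(e)\min\{\beta_1(e),\beta_2(e)\}.\tag{4}$$
On a piece $a$ of $\mathbf N_i$, the vector $\beta_i$ is the restriction to $X_a$ of $x_a$, or of $1-x_a$ if $a$ is dualized. We require $x_a\in P_a$, and we impose (3) only on pieces of stage less than $t$. On every other summand, $\beta_i$ ranges over the base polytope.

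The program $\mathrm{LP}^-(t)$ adds the constraints
$$\ell_a^{\rm in}(x_a)\le\gamma_t/12\qquad\text{for all pieces $a$ of stage $t$}.\tag{5}$$
Both programs are determined by $\omega_{<t}$. Let $\nu_t$ and $\nu_t^-$ be their values, and put $D_t=\nu_t-\nu_t^-$. If $\mathrm{LP}^-(t)$ is infeasible, put $D_t=\infty$. The objective is $U$-Lipschitz in $x$ in the $\ell_1$-norm, so
$$D_t<\infty\quad\text{implies}\quad D_t\le5KUJ^4\gamma_t.\tag{6}$$

Whenever each $x_a$ ranges over a base polytope, the nonnegative vectors lying below some $\beta_i$ form a matroid polytope. Maximizing (4) is then a weighted matroid intersection problem, so it has a 0/1 optimum. This applies to $\mathrm{LP}(t)$ when it is feasible, and we denote its two matroids by $\mathbf N_1^t,\mathbf N_2^t$.

Set
$$L=\lceil20J\ln J\rceil,\qquad\Delta=L\left\lceil\frac{\log(250KUJ^4)}{\log(J/2)}\right\rceil=O(J\log(KUJ)).$$

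**Algorithm 1: Candidate answer**

**Input:** the call and $\omega_{<t}$, where $t=t_0+\Delta\le T$.

**Step 1.** If $D_t>\gamma_t/24$, return an arbitrary fixed answer.

**Step 2.** Find a 0/1 optimum of $\mathrm{LP}(t)$ with $\ell_a^{\rm in}(x_a)\le\gamma_t/6$ for all pieces of stage $t$.

**Step 3.** Return $I=\{e:\beta_1(e)=\beta_2(e)=1\}$ and an optimal splitting for $(\mathbf N_1^t,\mathbf N_2^t,c)$.

### 4.1 Analysis

The main step is the following lemma, proved in Section 5.

**Lemma 3** *Let $t_0\le t\le T-L$, and fix $\omega_{<t}$ with $D_t<\infty$. With probability at least $1-e^{-J\Lambda}$,*
$$D_{t+L}\le D_t/J+\gamma_{t+L}/100.$$

We first check that Step 2 can be carried out.

**Lemma 4** *If $D_t\le\gamma_t/24$, the solution required in Step 2 exists.*

*Proof* Let $x^0$ be optimal for $\mathrm{LP}^-(t)$. For a piece $a$ of stage $t$, let $A_a$ and $A_a'$ be its marked and unmarked inputs. For $k\ge0$, let $g(k)$ be the value of $\mathrm{LP}(t)$ with the additional constraints
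$$x_a(A_a)\le\lceil x_a^0(A_a)\rceil+k,\qquad x_a(A_a')\ge\lfloor x_a^0(A_a')\rfloor-k.$$
The function $g$ is concave and nondecreasing. We have $g(0)\ge\nu_t^-$, and $g(k)=\nu_t$ for large $k$.

For integer $k$, every $x_a$ ranges over a base polytope, so $g(k)$ is an integer attained by a 0/1 solution. By concavity, $g$ rises by at least 1 per step until it reaches $\nu_t$. Hence $g(k)=\nu_t$ for $k=\lfloor D_t\rfloor$. The additional constraints give
$$\ell_a^{\rm in}(x_a)\le\ell_a^{\rm in}(x_a^0)+k+1\le\gamma_t/6.\qquad\square$$

**Lemma 5** *Algorithm 1 returns a correct answer with probability at least $1-(T+2)e^{-J\Lambda}$.*

*Proof* Choose a point of $P_a$ for each piece of stage $t_0$. By Lemma 1(ii), these points satisfy (5) with probability at least $1-e^{-J\Lambda}$, and then $D_{t_0}<\infty$.

Since $(1+7/J^2)^L\le2$, we have $\gamma_s\le2\gamma_{s+L}$ for all $s\le T-L$. Apply (6), and then Lemma 3 a total of $\Delta/L\le T$ times. Unless one application fails,
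$$D_t/\gamma_t\le(2/J)^{\Delta/L}\cdot5KUJ^4+1/50\le1/25.$$
So the algorithm reaches Step 2.

The vectors found there depend only on $\omega_{<t}$. Apply Lemma 1(ii) to the outputs of stage $t$, and to the inputs and outputs of later stages. With probability at least $1-e^{-J\Lambda}$, every piece of stage at least $t$ has
$$\ell_a(x_a)\le\gamma_a/6+\gamma_a/24<p_a\gamma_a.$$
Now all pieces satisfy (3). Therefore $I$ is independent in $\mathbf N_i$, and every independent set of $\mathbf N_i$ is independent in $\mathbf N_i^t$. As $I$ is $c_i$-maximum in $\mathbf N_i^t$, it is $c_i$-maximum in $\mathbf N_i$. Thus both $I$ and the splitting are optimal for the call. □

**Theorem 1** *There is an absolute constant $C$ with the following property. The instances of Section 3 have $3T+3$ classes and at most $CJ^{12}T\Lambda e^{7T/J^2}$ elements. On them, every $(K,U,q)$-reduction needs at least $T/(CJ\log(KUJ))$ rounds to find any one of the following:*

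(a) *a rank-maximal solution, or only its signature;*

(b) *the greedy solution for a given order refining the classes;*

(c) *the optimal value when class $k$ has weight $u^{3T+3-k}$, for a given $u\ge2$.*

*Proof* The number of elements is at most $4(T+1)J(m_0+1)$.

Consider a reduction with $k$ rounds, where $k(\Delta+1)<T$, and fix its random choices. Put $\tau_i=1+i(\Delta+1)$. In a *simulated run*, answer the calls of round $i$ by Algorithm 1 with $t_0=\tau_{i-1}+1$ and $t=\tau_i$. By induction, the calls of round $i$ depend only on $\omega_{<\tau_{i-1}}$, as required, and their answers depend only on $\omega_{<\tau_i}$. Since $\tau_k\le T$, the simulated output is independent of $\omega_T$.

The real oracle returns the candidate answer if it is correct, and some correct answer otherwise. By Lemmas 2 and 5, the real run equals the simulated run, and the conclusion of Lemma 2 holds, except with probability
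$$(qT(T+2)+1)e^{-J\Lambda}<1/10.$$
For (c), a rank-maximal set has maximum weight whenever consecutive weights have ratio at least 2 [2, Theorem 2.2].

Take a switch of stage $T$ in lane $\lfloor J/2\rfloor$, and condition on all other types. It contributes $(2,0,0)$, $(1,1,0)$ or $(0,1,1)$ to the last three entries of the signature of $I^*$. Each possibility has probability at most $1/2$, and their weights in (c) are distinct. So the reduction succeeds with probability less than $1/2+1/10<2/3$. Averaging over its random choices shows that $k\ge T/(\Delta+1)$ is necessary. □

**Corollary 1** *The following bounds hold for each task in Theorem 1. In* (i) *and* (ii)*, there are at most $R$ classes, where $R\ge6$.*

(i) *$\Omega(R/\log(2KU))$ rounds are needed with $n=2^{O(R)}(K\log(2KU)+\log q)$.*

(ii) *$\Omega(\sqrt R/\log(KUR))$ rounds are needed with $n=O(R^7(K\log(2KU)+\log(qR)))$.*

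(iii) *Fix $\epsilon\in(0,1)$ and let $n$ be large. If $K,\log q\le n^{1-\epsilon}$ and $\log U\le n^{\epsilon/50}$, then $n^{\epsilon/25}$ rounds are needed on instances with at most $n$ elements.*

*Proof* Take $T=\lfloor R/3\rfloor-1$. Use $J=J_0$ for (i), and $J=\max\{J_0,\lceil\sqrt T\rceil\}$ for (ii). For (iii), apply (ii) with $R=\lfloor n^{\epsilon/8}\rfloor$. The size is $O(n^{1-\epsilon/8+\epsilon/50})$, and the number of rounds is $\Omega(n^{\epsilon/16-\epsilon/50})$. □

## 5 Proof of Lemma 3

Fix $\omega_{<t}$ with $D_t<\infty$. Call a piece *open* if its stage lies in $[t,t+L]$. Sums and products over $a$ in this section range over the open pieces. Put $\gamma=\gamma_{t+L}$. Every open piece has $\gamma_a\ge\gamma$ and $|V_a|\le10J^3\gamma$.

For $x\in\prod_aQ_a$, let $f(x)$ be the maximum of (4) over all remaining variables, constrained as in $\mathrm{LP}(t)$. These variables have the same constraints in $\mathrm{LP}^-(t)$, $\mathrm{LP}(t+L)$ and $\mathrm{LP}^-(t+L)$. The function $f$ is concave, piecewise linear and $U$-Lipschitz. Define
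$$G(y)=\max_{x\in\prod_aQ_a}\Bigl(f(x)-\sum_ay_a\cdot z_a\Bigr).$$
Both $f$ and $G$ are determined by $\omega_{<t}$.

### 5.1 Two Inequalities

**Lemma 6** *The function $G$ is convex and 1-Lipschitz in the $\ell_1$-norm. There are signs $\sigma_a\in\{\pm1\}$ such that $G$ is submodular in the variables $\sigma_ay_a$.*

*Proof* The first sentence holds because $G$ is a maximum of affine functions and $|z_a(e)|\le1$.

Next, write
$$c(e)\min\{\beta_1(e),\beta_2(e)\}=\min_{0\le\pi(e)\le c(e)}\bigl(\pi(e)\beta_1(e)+(c(e)-\pi(e))\beta_2(e)\bigr).$$
Each $Q_a$ is a box, so the minimax theorem gives
$$G(y)=\sum_ay_a(V_a^{\rm in})+\min_{0\le\pi\le c}\Bigl(\hat r_1(\pi)+\hat r_2(c-\pi)+\sum_a\sum_{e\in V_a}g_{a,e}\Bigr).$$
Here $\hat r_i$ belongs to $\mathbf N_i^t$ with the open pieces removed, and $g_{a,e}$ is a maximum over the single coordinate $x_a(e)$.

If $e\notin X_a$, then $g_{a,e}$ depends only on $y_a(e)$. Otherwise, for a piece of $\mathbf N_1$, it equals
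$$\max_{x_a(e)}\,(\pi(e)-y_a(e))x_a(e)\qquad\text{or}\qquad\pi(e)+\max_{x_a(e)}\,(-\pi(e)-y_a(e))x_a(e),$$
the second form applying if $a$ is dualized. For a piece of $\mathbf N_2$, replace $\pi$ by $c-\pi$.

Put $\sigma_a=1$ for non-dualized pieces of $\mathbf N_1$ and dualized pieces of $\mathbf N_2$, and $\sigma_a=-1$ otherwise. In all four cases, $g_{a,e}$ is an affine function of $\pi(e)$ plus a convex function of $\pi(e)-\sigma_ay_a(e)$. The expression being minimized is therefore submodular in $(\pi,\sigma y)$, and so is its minimum over $\pi$. □

The next lemma concerns one switch. It allows us to damp the fluctuations at $e_\vee,e_\wedge$ slightly more than those at $e_1,e_2$.

**Lemma 7** *Let $H$ be convex and submodular on $\mathbb R^d$, and let $\tau$ be the type of a switch. Suppose that each coordinate of $Y=Y(\tau)\in\mathbb R^d$ is an affine function of one of the four marks. Let $0\le\alpha'\le\alpha<1$ satisfy $\alpha-\alpha'=\delta(1-\alpha)$. Obtain $\tilde Y$ from $Y$ by multiplying the deviation from the mean by $\alpha$ in the coordinates of $e_1,e_2$, and by $\alpha'$ in those of $e_\vee,e_\wedge$. Then $\mathbb EH(\tilde Y)\le\mathbb EH(Y)$.*

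*Proof* Sort the three vectors $Y(\tau),Y(01),Y(10)$ coordinatewise into $Y^-\le Y^\circ\le Y^+$. Three applications of submodularity give
$$H(Y(\tau))+H(Y(01))+H(Y(10))\ge H(Y^-)+H(Y^\circ)+H(Y^+).\tag{7}$$
The types $01$ and $10$ disagree on $e_1$ and on $e_2$, so $Y^\circ=Y$ in those coordinates. They agree on $e_\vee$ and on $e_\wedge$, so $Y^\circ$ is constant in those coordinates.

Put $\theta=\alpha-\alpha'=\delta(1-\alpha)$. Since $01$ and $10$ each have probability $\delta$,
$$\begin{aligned}\mathbb EH(Y)={}&\alpha'\,\mathbb EH(Y)+\theta\,\mathbb E\bigl[H(Y)+H(Y(01))+H(Y(10))\bigr]\\&+(1-\alpha)\bigl(\Pr[00]H(Y(00))+\Pr[11]H(Y(11))\bigr).\end{aligned}$$
Apply (7). The terms in $Y^-,Y^+,Y(00),Y(11)$ then have total coefficient $2\theta+(1-\alpha)(1-2\delta)=1-\alpha$. Let the constant vector $u$ be their expected barycenter. By convexity,
$$\begin{aligned}\mathbb EH(Y)&\ge\alpha'\,\mathbb EH(Y)+\theta\,\mathbb EH(Y^\circ)+(1-\alpha)H(u)\\&\ge\mathbb EH\bigl(\alpha'Y+\theta Y^\circ+(1-\alpha)u\bigr).\end{aligned}$$
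Every step is an equality for linear $H$, so the last argument has mean $\mathbb EY$. Its deviation from the mean is that of $\tilde Y$. Hence it equals $\tilde Y$. □

### 5.2 Damping the Multipliers

Let $\phi_a(e)=\chi(e)-p_a$ and $b_a=p_a\gamma_a$ for open pieces of stage less than $t+L$. For pieces of stage $t+L$, use the same $\phi_a$ on the inputs, set $\phi_a=0$ on the outputs, and let $b_a=\gamma/12$. Then $\nu^-_{t+L}$ is the maximum of $f(x)$ subject to $x_a\in P_a$ and $\phi_a\cdot z_a\le b_a$.

**Step 1: the multipliers are bounded.** Let $x^0$ be an optimum of $\mathrm{LP}^-(t)$, chosen as a function of $\omega_{<t}$. Use (5) for the inputs of stage $t$, and Lemma 1(ii) for all other sums. Except with probability $2KJTe^{-J^2\Lambda}$,
$$b_a-\phi_a\cdot z_a^0\ge\gamma/24\qquad\text{for every open }a.\tag{8}$$
Assume (8). Then $\mathrm{LP}^-(t+L)$ is feasible. By linear programming duality, there is $\mu\ge0$ such that $\nu^-_{t+L}$ is the maximum over $\prod_aP_a$ of
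$$F(x)=f(x)+\sum_a\mu_a(b_a-\phi_a\cdot z_a).$$
Write $\|\mu\|=\sum_a\mu_a$. We have $\nu_t\ge\nu^-_{t+L}\ge F(x^0)\ge\nu_t^-+\|\mu\|\gamma/24$. With (6), this gives
$$\|\mu\|\le24D_t/\gamma\le240KUJ^4.\tag{9}$$

The function $F$ is $(U+\|\mu\|)$-Lipschitz, and a point $x_a\in Q_a$ has $\ell_1$-distance $|z_a(V_a)+\gamma_a|$ from $P_a$. So the equations defining $P_a$ can be replaced by penalties with coefficient $U+\|\mu\|$. By the minimax theorem, there are $\lambda_a$ with $|\lambda_a|\le U+\|\mu\|$ such that
$$\nu^-_{t+L}=G(y)+\sum_a(\mu_ab_a-\lambda_a\gamma_a),\qquad y_a=\lambda_a\mathbf 1+\mu_a\phi_a.\tag{10}$$

**Step 2: a dual solution for $\mathrm{LP}(t+L)$.** For $t\le s\le t+L$, put $\alpha_s=1-(1+\delta)^{s-t-L}$. Then
$$\alpha_{t+L}=0,\qquad\alpha_s-\alpha_{s+1}=\delta(1-\alpha_s),\qquad1-\alpha_t\le J^{-5}.$$
For a piece of stage $s$, let $y_a'=\lambda_a\mathbf 1+\alpha_s\mu_a\phi_a$. The damped multipliers vanish in stage $t+L$, so they are admissible for $\mathrm{LP}(t+L)$. Weak duality and $b_a>0$ give
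$$\nu_{t+L}\le G(y')+\sum_a(\mu_ab_a-\lambda_a\gamma_a).$$
Let $\tilde y$ agree with $y$ on the inputs of the pieces of stage $t$, and with $y'$ elsewhere. Then
$$\|\tilde y-y'\|_1\le J^{-5}\cdot10J^3\gamma\|\mu\|\le\gamma\|\mu\|/(48J).$$
Setting $\Phi(\lambda,\mu)=G(\tilde y)-G(y)$ and subtracting (10), we obtain
$$D_{t+L}\le\Phi(\lambda,\mu)+\gamma\|\mu\|/(48J).\tag{11}$$

**Step 3: fixed multipliers.** Suppose for now that $\lambda$ and $\mu\ge0$ are fixed independently of the types. Pass from $y$ to $\tilde y$ one switch at a time, over the stages $s=t,\dots,t+L-1$. For a switch of stage $s$, the elements $e_1,e_2$ lie in a block of stage $s$. The elements $e_\vee,e_\wedge$ lie in blocks of stage $s+1$ or in no block.

Condition on all other switches. By Lemma 6, Lemma 7 applies in the variables $\sigma y$, with $\alpha=\alpha_s$ and $\alpha'=\alpha_{s+1}$. No replacement increases the expectation of $G$, so $\mathbb E\Phi(\lambda,\mu)\le0$.

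Changing the type of a switch $w$ changes $\Phi$ by at most $d_w=2\sum_a\mu_a|V_a\cap w|$. We have $d_w\le4\|\mu\|$ and $\sum_wd_w\le20J^3\gamma\|\mu\|$. McDiarmid's inequality yields
$$\Pr\Bigl[\Phi(\lambda,\mu)>\frac{\gamma\|\mu\|}{48J}\Bigr]\le\exp\Bigl(-\frac{\gamma}{92160J^5}\Bigr)\le\exp(-10^{-5}J^3\Lambda).\tag{12}$$

**Step 4: all multipliers.** The multipliers in (10) do depend on the types, so we take a union bound. There are at most $N=KJ(L+1)$ open pieces. Round each $\lambda_a$ and $\mu_a$ down to a multiple of $\xi=1/(4000NJ^3)$. This does not increase $\|\mu\|$, and it changes $\Phi$ by at most $40\xi NJ^3\gamma=\gamma/100$.

By Step 1, the number of possible rounded vectors is at most
$$(KUJ)^{O(N)}=\exp\bigl(O(J^2\log^2J\cdot\Lambda)\bigr).$$
For $J\ge J_0$, with probability at least $1-e^{-J^2\Lambda}$, the event in (12) occurs for none of them. Then (11) and (9) give
$$D_{t+L}\le\frac{\gamma\|\mu\|}{24J}+\frac\gamma{100}\le\frac{D_t}J+\frac\gamma{100}.$$
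The total failure probability is at most $(2KJT+1)e^{-J^2\Lambda}\le e^{-J\Lambda}$. This proves Lemma 3. □

## 6 Upper Bound

The following algorithm handles $h$ classes per iteration. We set $S_k=\emptyset$ for $k>R$.

**Algorithm 2: Batched decomposition**

**Step 1.** Set $k:=0$, and set $\mathbf N_i:=\mathbf M_i$ and $Z_i:=\emptyset$ for $i=1,2$.

**Step 2.** While $k<R$, do the following.

- (2-1) Set $c:=3^h(\mathbf 1_{Z_1}+\mathbf 1_{Z_2})+\sum_{j=1}^h3^{h-j}\mathbf 1_{S_{k+j}}$.
- (2-2) Find an optimal splitting $(c_1,c_2)$ for $(\mathbf N_1,\mathbf N_2,c)$.
- (2-3) Set $\mathbf N_i:=\mathbf N_i^{c_i}$ and $Z_i:=\{e:c_i(e)>0\}$ for $i=1,2$. Set $k:=k+h$.

**Step 3.** Return a common independent set of $\mathbf N_1,\mathbf N_2$ that contains a base of $\mathbf N_i|Z_i$ for $i=1,2$.

By Section 2.1, each $\mathbf N_i$ always has the form $\mathbf M_i^v$, and $\mathbf N_i|Z_i$ is a direct summand of it.

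### 6.1 Analysis

We need a weighted form of an exchange property from [2, Lemma 3.3].

**Lemma 8** *Let $c',c''$ be nonnegative integer weights supported on $P$ and $S\setminus P$, respectively, and let $B>2\max c''$. Every common independent set maximizing $Bc'+c''$ also maximizes $c'$.*

*Proof* Suppose that the common independent set $I$ does not maximize $c'$, and put $Y=I\setminus P$. For an integer $k\ge0$, the function
$$X\mapsto\min\{r_i(X),\ r_i(X\cup Y)-|Y|+k\}$$
is the rank function of a matroid on $P$, a Higgs lift [8]. Let $g(k)$ be the maximum $c'$-weight of a common independent set of these two matroids. By Edmonds' theorem, $g$ is concave. Moreover, $g(0)\ge c'(I)$, and $g(k)>c'(I)$ for large $k$. Hence $g(1)>c'(I)$.

Let $I'$ attain $g(1)$. It is independent in both original matroids, and $r_i(I'\cup Y)\ge|I'\cup Y|-1$. Removing at most two elements of $Y$ from $I'\cup Y$ gives a common independent set. Its weight exceeds that of $I$ by at least $B-2\max c''>0$. □

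**Lemma 9** *Algorithm 2 returns a rank-maximal solution.*

*Proof* Let $\mathcal O_k$ be the family of common independent sets of $\mathbf M_1,\mathbf M_2$ that lexicographically maximize the first $k$ entries of the signature. We show by induction that $Z_1,Z_2\subseteq S_1\cup\dots\cup S_k$, and that $\mathcal O_k$ is the family of sets described in Step 3. This is clear for $k=0$.

Assume it for $k$. Among the common independent sets of $\mathbf N_1,\mathbf N_2$, the maximizers of $c^{(0)}=\mathbf 1_{Z_1}+\mathbf 1_{Z_2}$ form $\mathcal O_k$. Put $c^{(j)}=3c^{(j-1)}+\mathbf 1_{S_{k+j}}$, so that $c^{(h)}=c$. By Lemma 8 with $B=3^{h-j}$, a maximizer of $c$ maximizes every $c^{(j)}$. It therefore lies in $\mathcal O_{k+h}$. All members of $\mathcal O_{k+h}$ have the same $c$-weight, so they are exactly the maximizers of $c$.

By Frank's theorem, these are the sets that are $c_i$-maximum in $\mathbf N_i$ for both $i$. By (1), a set is $c_i$-maximum exactly when it is independent in $\mathbf N_i^{c_i}$ and contains a base of the restriction of that matroid to the support of $c_i$. This support lies in the first $k+h$ classes, which completes the induction. □

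### 6.2 Implementation of the Calls

**Step (2-2).** This is one call with $K=2$ and $U=2\cdot3^h$. It can instead be done by one unweighted call of width $4\cdot3^h$, using the unfolding of [5, 11].

Let $E=\{(e,j):1\le j\le c(e)\}$. For each $j$, place a copy of $\mathbf N_1|\{c\ge j\}$ on the elements $(e,j)$, and a copy of $\mathbf N_2|\{c\ge j\}$ on the elements $(e,c(e)+1-j)$. Let $r_1',r_2'$ be the rank functions of the two direct sums. The oracle's splitting gives a set $X$ minimizing $r_1'(X)+r_2'(E\setminus X)$. Put $c_1(e)=|\{j:(e,j)\in X\}|$ and $c_2=c-c_1$. Summing over the copies gives
$$\hat r_1(c_1)+\hat r_2(c_2)\le r_1'(X)+r_2'(E\setminus X).$$
For any splitting $(c_1^*,c_2^*)$, the set $\{(e,j):j\le c_1^*(e)\}$ has value exactly $\hat r_1(c_1^*)+\hat r_2(c_2^*)$. So $(c_1,c_2)$ is optimal.

**Step 3.** Two rank queries give $r_1(S)$ and $r_2(S)$. Place $\mathbf N_1$ on $S$ and the dual of $\mathbf N_2$ on a copy $S'$, and take their direct sum. Intersect it with the explicit matroid whose bases are the sets of size $r_1(S)+n-r_2(S)$ containing at most one of $e,e'$ for $e\in Z_1$, and at least one of $e,e'$ for $e\in Z_2$.

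The common bases are the sets $B_1\cup(S\setminus B_2)'$ in which $B_i$ is a base of $\mathbf N_i$ and $B_i\cap Z_i\subseteq B_1\cap B_2$ for $i=1,2$. One exists, since a member of $\mathcal O_R$ extends to such bases. A single unweighted call of width 2 finds one, and we return $B_1\cap B_2$.

Choosing $h=\lfloor\log_3\max\{U/2,K/4\}\rfloor$ and combining with Corollary 1(i), we obtain the trade-off.

**Theorem 2** *Let $K\ge12$ and $U,q\ge1$. Over ground sets of unrestricted size, the optimal number of rounds of a $(K,U,q)$-reduction for rank-maximal matroid intersection with $R$ classes is*
$$\Theta\!\left(1+\frac R{\log(KU)}\right).$$
*The upper bound is deterministic and uses one call per round.*

## References

1. E. Balkanski and Y. Singer. A lower bound for parallel submodular minimization. In *STOC*, 2020.
2. K. Bérczi, T. Király, Y. Yamaguchi, and Y. Yokoi. Approximation by lexicographically maximal solutions in matching and matroid intersection problems. arXiv:2107.09897, 2021.
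3. D. Chakrabarty, Y. Chen, and S. Khanna. A polynomial lower bound on the number of rounds for parallel submodular function minimization and matroid intersection. arXiv:2111.07474, 2021.
4. D. Chakrabarty, A. Graur, H. Jiang, and A. Sidford. Improved lower bounds for submodular function minimization. In *FOCS*, 2022.
5. A. Dudeja and M. Grilnberger. A weighted-to-unweighted reduction for matroid intersection. arXiv:2602.15702, 2026.
6. J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, pages 69–87, 1970.
7. A. Frank. A weighted matroid intersection algorithm. *Journal of Algorithms*, 2(4):328–336, 1981.
8. D. A. Higgs. Strong maps of geometries. *Journal of Combinatorial Theory*, 5:185–191, 1968.
9. C.-C. Huang, N. Kakimura, and N. Kamiyama. Exact and approximation algorithms for weighted matroid intersection. *Mathematical Programming*, 177:85–112, 2019.
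10. R. W. Irving, T. Kavitha, K. Mehlhorn, D. Michail, and K. E. Paluch. Rank-maximal matchings. *ACM Transactions on Algorithms*, 2(4):602–610, 2006.
11. M.-Y. Kao, T. W. Lam, W.-K. Sung, and H.-F. Ting. A decomposition theorem for maximum weight bipartite matchings. *SIAM Journal on Computing*, 31(1):18–26, 2001.
12. R. M. Karp, E. Upfal, and A. Wigderson. The complexity of parallel search. *Journal of Computer and System Sciences*, 36(2):225–253, 1988.
13. L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, pages 235–257, 1983.
14. E. W. Mayr and A. Subramanian. The complexity of circuit value and network stability. *Journal of Computer and System Sciences*, 44(2):302–323, 1992.
15. C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188, 1989.
16. D. Michail. Reducing rank-maximal to maximum weight matching. *Theoretical Computer Science*, 389:125–132, 2007.
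17. A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.
18. D. M. Topkis. Minimizing a submodular function on a lattice. *Operations Research*, 26(2):305–321, 1978.
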